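\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\psd}[1]{\mathcal{S}_+^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Lifts of Arbitrary Convex Sets and Exact Cone Factorizations]
{Lifts of Arbitrary Convex Sets and Exact Cone Factorizations}
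\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Zhi proved that a proper cone lift of a closed convex set, if it also lifts the recession cone, gives a cone factorization of the slack operator, and that a factorization gives back a possibly improper lift. We replace these two implications by equivalences that hold for every convex cone, with or without the recession condition. Proper lifts correspond to bounded factorizations. General lifts correspond to factorizations with one polynomial factor, whose degree we bound sharply. A lexicographic version covers convex sets that are not closed. We then characterize the cones for which ordinary factorizations suffice, and show that both hypotheses can be dropped for all products of polyhedral, homogeneous, $p$-norm and three-dimensional cones. For general semialgebraic cones neither can be dropped, even if any number of copies of the cone and a semidefinite block of any size may be used.
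\end{abstract}
\maketitle

\section{Introduction}

To optimize over a convex set $C$ by conic programming, one looks for a $K$-lift of $C$, that is, an affine slice of a convex cone $K$ that projects onto $C$. Yannakakis \cite{Y} showed that polyhedral lifts of a polytope correspond to nonnegative factorizations of its slack matrix. For a convex body and a closed cone $K$, Gouveia, Parrilo and Thomas \cite[Theorem 2.4]{GPT} proved that
\begin{equation}\label{old}
\text{proper $K$-lift}\ \Longrightarrow\ \text{$K$-factorization of the slack operator}\ \Longrightarrow\ \text{$K$-lift},
\end{equation}
where a lift is proper if the slice meets the interior of $K$. Wang and Zhi \cite[Theorem 3.13]{WZ} extended \eqref{old} to non-compact closed sets, with a slack operator defined on extreme points and extreme recession directions. Their lifts must also represent the recession cone of $C$. We call such lifts \emph{strong}.

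Unlike the theorem of Yannakakis, \eqref{old} is not an equivalence. In \cite[Corollary 2.6]{GPT} properness is removed for convex bodies and nice cones, and its removal for general cones is left unresolved. Later treatments keep the assumption or pass to a face of $K$; see \cite[Theorem 3.9]{FGPST}, \cite[Theorem 3.3]{Sa} and \cite[Theorem 2.2]{DN}. For products of semidefinite cones, with the number of factors left free, exact criteria are given in \cite{Sch18,Sch21}. These results leave three questions for a fixed cone $K$. Which factorizations correspond exactly to lifts, and which to proper lifts? When is the recession condition a restriction? What happens when $C$ is not closed?

{\bf Our contribution:} Let $C\subset\RR^n$ be a convex set and $K\subset\RR^m$ a convex cone, both full dimensional.
\begin{itemize}
\item For closed $C$ we turn both halves of \eqref{old} into equivalences (Theorem \ref{main}). A proper lift exists if and only if the slack operator has a bounded factorization. A lift exists if and only if it has a factorization whose second factor is a lexicographically nonnegative polynomial. Degree $m-n-1$ suffices unless $C$ is a translated cone, and this is optimal whenever $m>n\ge2$ (Theorem \ref{sharp}). One statement covers strong lifts, ordinary lifts and lifts up to closure, including translated cones and sets with lines.
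\item We prove an exact factorization theorem in which neither $C$ nor $K$ has to be closed (Theorem \ref{nonclosed}).
\item For sets without lines, we characterize the cones for which properness can be deleted from the theorem of Wang and Zhi, and those for which even a lift up to closure gives a factorization (Theorem \ref{cones}). For every product of polyhedral, homogeneous, $p$-norm and three-dimensional cones, their slack operator is factorizable exactly when $C$ has an ordinary lift over the same cone (Corollary \ref{standard}). This includes the exponential cone, which is not nice.
\item We show that neither hypothesis can be deleted in general, and that neither arrow in \eqref{old} can be reversed. The least dimension of a cone for which each failure occurs is four (Theorem \ref{four}). For suitable semialgebraic $K$, the two hypotheses cannot be deleted even if the factorization may use $K^N\times\psd{N}$ for any $N$ (Theorem \ref{stable}).
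\end{itemize}

The construction of a lift from a factorization is that of \cite{GPT,WZ}. The polynomial factors record the facial reduction of Borwein and Wolkowicz \cite{BW}, and they range over the facial reduction cones of Liu and Pataki \cite{LP}. Lexicographic separation is classical, see \cite{MS}; a recent account of faces and separation through ordered vector spaces is \cite{Sc}.

Section \ref{prelim} collects notation, quoted results and an extension lemma. The exact factorization theorems are proved in Section \ref{exact}. Section \ref{real} compares lifts with factorizations in the original sense.

\section{Preliminary}\label{prelim}

Convex sets are non-empty. Cones contain the origin and need not be closed. A convex cone is \emph{regular} if it is closed, pointed and full dimensional. We write $K^*$ for the dual cone of $K$ and $\psd{N}$ for the cone of positive semidefinite $N\times N$ matrices. The recession cone of a convex set $C$ is $0^+C$, and its lineality space is $0^+C\cap(-0^+C)$. For closed $C\subset\RR^n$ we put
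\[
\widehat C=\cl\cone(\{1\}\times C)=\cone(\{1\}\times C)\cup(\{0\}\times 0^+C),
\]
see \cite[Theorem 8.2]{R}. The linear part of an affine map $\ell$ is $\vec\ell$. We identify an affine function $\ell$ on $\RR^n$ with the linear form $(\lambda,x)\mapsto\lambda\ell(0)+\vec\ell(x)$ on $\RR^{n+1}$, and $\|\ell\|$ is the norm of this form.

Let $\Lambda$ be the real vector space of finite sums $\sum c_qt^q$ with $q\in\mathbb Q$ and $c_q\in\RR$. We order it totally, calling a non-zero sum positive if the coefficient of its highest power of $t$ is positive. Thus $\RR\subset\RR[t]\subset\Lambda$. For a convex set $C\subset\RR^n$, let $\I(C)$ be the set of affine maps $\RR^n\to\Lambda$ that are nonnegative on $C$. The points of $C$ at which such a map vanishes form a possibly empty face of $C$.

\begin{theorem}\cite[Theorem 11.2, Corollary 16.4.2]{R}\label{rock}
Let $M\subset\RR^m$ be a convex cone and $U$ a linear subspace. If $U\cap\ri M=\emptyset$, some linear form vanishes on $U$ and is positive on $\ri M$. If $U\cap\ri M\neq\emptyset$, then $(M\cap U)^*=M^*+U^\perp$.
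\end{theorem}

Part (1) of the next lemma is facial reduction \cite{BW}.

\begin{lemma}\label{extend}
Let $M\subset\RR^m$ be a convex cone and $U$ a linear subspace.
\begin{enumerate}
\item There are $h_1,\dots,h_k\in U^\perp$, with $k\le\dim M-\dim(M\cap U)$, such that the cones $M_0=M$ and $M_i=M_{i-1}\cap h_i^\perp$ satisfy $h_i\in M_{i-1}^*$. Moreover, every linear form on $U$ that is nonnegative on $M\cap U$ extends to an element of $M_k^*$. If $U$ meets $\ri M$, one can take $k=0$.
\item Every linear map $\phi:U\to\Lambda$ that is nonnegative on $M\cap U$ extends to a linear map in $\I(M)$.
\item Let $Q\subset\RR^m$ be a convex set and $L$ an affine subspace. Every affine map $L\to\Lambda$ that is nonnegative on the possibly empty set $Q\cap L$ extends to a map in $\I(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) As long as $U$ misses $\ri M_{i-1}$, choose $h_i$ by the first part of Theorem \ref{rock}. Each step lowers the dimension of the cone and keeps its intersection with $U$. When the process stops, apply the second part of that theorem to $M_k$.

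(2) Write $\phi=\sum_{j=1}^st^{q_j}\phi_j$ with real linear forms $\phi_j$, and let $q>q_1>\dots>q_s$. We show by induction on $s$, for all cones $M$, that there is an extension all of whose exponents are less than $q$. For $s=0$ take zero. Otherwise $\phi_1\ge0$ on $M\cap U$, so by (1) it extends to some $\Phi_1\in M_k^*$. Put $M'=M_k\cap\ker\Phi_1$. The map $\phi-t^{q_1}\phi_1$ is nonnegative on $M'\cap U$, so it has a linear extension $\Phi'\in\I(M')$ with exponents less than $q_1$. Choose rationals $q>a_1>\dots>a_k>q_1$ and set
\[
\Phi=t^{a_1}h_1+\dots+t^{a_k}h_k+t^{q_1}\Phi_1+\Phi'.
\]
This map extends $\phi$. At a point of $M\setminus M'$, the first of $h_1,\dots,h_k,\Phi_1$ that does not vanish is positive. On $M'$ we have $\Phi=\Phi'\geq0$.

(3) Apply (2) to $\cone(\{1\}\times Q)$ and $\spn(\{1\}\times L)$.
\end{proof}

The remaining facts are needed only in Subsection \ref{secstable}. A \emph{spectrahedral shadow} is an affine image of an affine slice of some $\psd{N}$. This class is closed under affine images and preimages, finite products, intersections and sums, conic hulls and dual cones \cite[Section 1]{Sch21}. We use semialgebraic choice, and the fact that a semialgebraic map on an open set is analytic on a dense open subset \cite{BCR}.

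\begin{theorem}\cite[Theorem 3.3]{HN}\label{hn}
Let $S=\{x\mid g_1(x)\ge0,\dots,g_r(x)\ge0\}$ be compact and convex with non-empty interior, where the $g_i$ are polynomials. Suppose that whenever $x\in\partial S$ and $g_i(x)=0$, the Hessian of $g_i$ at $x$ is negative definite on $\nabla g_i(x)^\perp$. Then $S$ is a spectrahedral shadow.
\end{theorem}

\begin{theorem}\cite{Sch18}\label{sextics}
The cone of nonnegative forms of degree six in three variables is not a spectrahedral shadow.
\end{theorem}

\section{Cone lifts of arbitrary convex sets}\label{exact}

In this section $C\subset\RR^n$ is a full dimensional convex set and $K\subset\RR^m$ is a full dimensional convex cone. We denote by $P$ the orthogonal projection onto the lineality space of $C$.

\begin{define}
Let $L\subset\RR^m$ be an affine subspace and $\pi:\RR^m\to\RR^n$ an affine map. The pair $(L,\pi)$ is
\begin{itemize}
\item an \emph{(ordinary) $K$-lift} of $C$ if $C=\pi(K\cap L)$;
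\item a \emph{strong $K$-lift} if, in addition, $0^+C=\vec\pi(K\cap0^+L)$;
\item a \emph{dense $K$-lift} if $C=\cl\pi(K\cap L)$.
\end{itemize}
A lift of any of these three types is \emph{proper} if $L\cap\inte K\ne\emptyset$.
\end{define}

If $0\notin L$, then $\pi$ agrees on $L$ with a linear map, as required in \cite{GPT,WZ}. If $0\in L$, then $C$ is a translated cone, and in that case \cite{WZ} also allows a translation. Since $\pi$ is affine, a set that is not full dimensional can be treated inside its affine hull.

Let $X\subset C$ be non-empty, let $R\subset0^+C$, and let $Y\subset\I(C)$ satisfy
\begin{equation}\label{describe}
C=\{x\mid\ell(x)\ge0\ \ \forall\ell\in Y\}.
\end{equation}
The \emph{slack operator} of $C$ on $(X,R,Y)$ is
\begin{equation}\label{slack}
S_C=\begin{cases}\ell(x)&\text{for }(x,\ell)\in X\times Y,\\ \vec\ell(r)&\text{for }(r,\ell)\in R\times Y.\end{cases}
\end{equation}

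\begin{define}\label{lexfac}
A \emph{lexicographic $K$-factorization} of \eqref{slack} consists of maps
\[
A_1:X\to K,\qquad A_2:R\to K,\qquad B:Y\to\I(K),\ \ell\mapsto B_\ell,
\]
and an affine map $F$ from $\RR^m$ to the lineality space of $C$, such that for all $x\in X$, $r\in R$ and $\ell\in Y$,
\begin{itemize}
\item $\ell(x)=B_\ell(A_1(x))$ and $\vec\ell(r)=\vec B_\ell(A_2(r))$;
\item $Px=F(A_1(x))$ and $Pr=\vec F(A_2(r))$.
\end{itemize}
\end{define}

The second condition is void when $C$ contains no lines. The map $F$ is borrowed from \cite[Definition 3.17]{WZ}. The next lemma adapts the construction in \cite{GPT,WZ}.

\begin{lemma}\label{build}
Given a lexicographic $K$-factorization of \eqref{slack}, the set
\[
W=\{(x,w)\in\RR^n\times\RR^m\mid Px=F(w),\ \ell(x)=B_\ell(w)\ \ \forall\ell\in Y\}
\]
equals $\{(\pi(w),w)\mid w\in L\}$ for an affine subspace $L$ and an affine map $\pi$. We have
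\[
\co X+\cone R\subseteq\pi(K\cap L)\subseteq C.
\]
For $r\in R$ we have $A_2(r)\in K\cap0^+L$ and $\vec\pi(A_2(r))=r$. If $\co X+\cone R=C$ and $\cone R=0^+C$, then $(L,\pi)$ is a strong $K$-lift.
\end{lemma}

\begin{proof}
The set $W$ is an affine subspace containing the points $(x,A_1(x))$, and $0^+W$ contains the vectors $(r,A_2(r))$. Let $L$ be the projection of $W$ to $\RR^m$. If $(x,w)$ and $(x',w)$ lie in $W$, then $\vec\ell(x-x')=0$ for all $\ell\in Y$. By \eqref{describe}, $x-x'$ lies in the lineality space of $C$, so $x-x'=P(x-x')=0$. Hence $W$ is the graph of an affine map on $L$, which we extend to $\RR^m$.

If $w\in K\cap L$, then $\ell(\pi(w))=B_\ell(w)\ge0$ for all $\ell\in Y$, so $\pi(w)\in C$. The other inclusion holds because $K\cap L$ contains $\co A_1(X)+\cone A_2(R)$. For the last assertion, note that $K\cap L$ is stable under adding elements of $K\cap0^+L$, so every lift satisfies $\vec\pi(K\cap0^+L)\subseteq0^+C$.
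\end{proof}

\subsection{$C$ is closed}

A real affine function $\ell$ is \emph{tight} if $\inf_C\ell=0$. Let $Y$ be any set of tight functions such that $\cone Y$ contains all tight functions. Then \eqref{describe} holds.

For instance, $Y$ may be the set used in \cite{WZ}, which consists of the functions $c_i-\ip{\cdot}{y}$ with $y$ in their sets $D_i$ and $(c_1,c_2,c_3)=(1,0,-1)$. Indeed, a non-constant function spanning an extreme ray of the pointed cone $\widehat C^*$ is tight, and it belongs to that set once it is scaled so that $\ell(0)\in\{1,0,-1\}$. A tight function is a sum of generators of extreme rays, none of which can be a positive constant.

To each type of lift we attach a slack operator \eqref{slack}, by choosing $X$ and $R$ as follows:
\[
\begin{array}{ll}
\text{strong type:}&\co X+\cone R=C\ \text{ and }\ \cone R=0^+C,\\
\text{ordinary type:}&\co X=C\ \text{ and }\ R=\emptyset,\\
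\text{dense type:}&X=\inte C\ \text{ and }\ R=\emptyset.
\end{array}
\]
If $C$ has no lines, the extreme points of $C$ and generators of the extreme rays of $0^+C$ form a choice of strong type \cite[Theorem 18.5]{R}. This gives the slack operator of \cite[Theorem 3.13]{WZ}.

For $d\ge0$ put
\[
K^*[d]=\{b\in\RR[t]^m\mid\deg b\le d,\ \ip{w}{b}\ge0\text{ in }\Lambda\ \ \forall w\in K\}.
\]
Thus $K^*[0]=K^*$. Listing the coefficients identifies $K^*[d]$ with the facial reduction cone of order $d+1$ in \cite{LP}.

\begin{define}
A lexicographic $K$-factorization has \emph{degree at most $d$} if each $B_\ell$ is the inner product with an element of $K^*[d]$, also denoted by $B_\ell$. Its first condition then reads
\[
\ell(x)=\ip{A_1(x)}{B_\ell},\qquad\vec\ell(r)=\ip{A_2(r)}{B_\ell}\qquad\text{identically in }t.
\]
It is \emph{polynomial} if this holds for some $d$. It is \emph{bounded} if it has degree zero and there is a constant $c>0$ with $\|B_\ell\|\le c\|\ell\|$ for all $\ell\in Y$.
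\end{define}

For sets without lines, factorizations of degree zero are those of \cite{GPT,WZ}.

\begin{theorem}\label{main}
Let $K\subset\RR^m$ be a full dimensional convex cone and $C\subset\RR^n$ a full dimensional closed convex set. Fix one of the three types, and let $S_C$ be a slack operator of that type.
\begin{enumerate}
\item $C$ has a proper $K$-lift of that type if and only if $S_C$ has a bounded $K$-factorization.
\item $C$ has a $K$-lift of that type if and only if $S_C$ has a polynomial $K$-factorization. In this case there is one of degree at most $m-n$, and of degree at most $m-n-1$ if $C$ is not a translated cone.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $(L,\pi)$ is a lift of the given type. Then $X\subseteq\pi(K\cap L)$ and $R\subseteq\vec\pi(K\cap0^+L)$. Choose preimages $A_1(x)\in K\cap L$ and $A_2(r)\in K\cap0^+L$, and put $F=P\pi$ and $U=\spn L$. For $\ell\in Y$, the infimum of $\ell\circ\pi$ on $K\cap L$ is zero. We claim that $\ell\circ\pi$ agrees on $L$ with a linear form $\phi_\ell$ on $U$ that is nonnegative on $K\cap U$.

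If $0\in L$, then $U=L$. An affine function that is bounded below on a cone attains its infimum at the origin, so $\ell\circ\pi$ is linear and the claim holds. If $0\notin L$, every affine function on $L$ extends linearly to $U$. Let $\phi_\ell$ extend $\ell\circ\pi$ and let $\lambda$ extend the constant $1$, so that $L=\{w\in U\mid\lambda(w)=1\}$. Given $w\in K\cap U$, take $\varepsilon>0$ with $1+\varepsilon\lambda(w)>0$. For each $w'\in K\cap L$, the vector $w'+\varepsilon w$ is a positive multiple of a point of $K\cap L$. Hence $\phi_\ell(w')+\varepsilon\phi_\ell(w)\ge0$. Taking the infimum over $w'$ gives $\phi_\ell(w)\ge0$, which proves the claim.

Apply Lemma \ref{extend}(1) to $M=K$ and $U$. Let $b_\ell\in M_k^*$ extend $\phi_\ell$, and put
\[
B_\ell=t^kh_1+t^{k-1}h_2+\dots+th_k+b_\ell.
\]
At a point of $K$, the first of $h_1,\dots,h_k,b_\ell$ that does not vanish, if there is one, is positive. So $B_\ell\in K^*[k]$. On $U$ it agrees with $\phi_\ell$, hence with $\ell\circ\pi$ on $L$ and with $\vec\ell\circ\vec\pi$ on $0^+L$. We have obtained a factorization of degree at most $k\le m-\dim(K\cap U)$.

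We have $\dim(K\cap U)\ge\dim(K\cap L)\ge n$. If $C$ is not a translated cone, then $0\notin L$ and the first inequality is strict. This proves the degree bounds. If there is a point $e\in L\cap\inte K$, we take $k=0$. There is a constant $c$ with $\|b\|\le c\ip{e}{b}$ for all $b\in K^*$. Thus $\|B_\ell\|\le c\,\ell(\pi(e))$, and the factorization is bounded.

Conversely, Lemma \ref{build} turns a polynomial factorization into a lift of the given type. This completes (2). It remains to obtain a proper lift from a factorization with $\|B_\ell\|\le c\|\ell\|$ and $B_\ell\in K^*$. Let $\Gamma=\cone(A_1(X)\cup A_2(R))\subseteq K$.

Suppose first that $\Gamma$ contains an interior point of $K$. Adding some $A_1(x)$ to it and rescaling, we get an interior point in $\co A_1(X)+\cone A_2(R)$. So the lift of Lemma \ref{build} is proper.

Otherwise, separation gives a non-zero $h\in K^*$ that vanishes on $\Gamma$. Fix $x_0\in\inte C$. There is $c'>0$ with $\|\ell\|\le c'\ell(x_0)$ for all $\ell\in Y$. Take $e\in\inte K$ with $\|e\|\le1/(cc')$. Then $\ip{e}{B_\ell}\le\ell(x_0)$ for all $\ell\in Y$, and $\ip{e}{h}>0$. Moving $x_0$ along the lineality space changes none of the values $\ell(x_0)$, so we may assume $Px_0=F(e)$. Put
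\[
B'_\ell=B_\ell+\frac{\ell(x_0)-\ip{e}{B_\ell}}{\ip{e}{h}}\,h\in K^*.
\]
Since $h$ vanishes on $\Gamma$, replacing $B$ by $B'$ gives another factorization. It satisfies $\ip{e}{B'_\ell}=\ell(x_0)$ for all $\ell\in Y$. Hence the space $W$ built from it contains $(x_0,e)$, and the resulting lift is proper.
\end{proof}

For a polyhedron, $Y$ can be the finite set of facet inequalities, and boundedness is automatic. This strengthens the converse parts of \cite[Theorem 3.3]{GPT} and \cite[Theorem 4.3]{WZ} to give an equivalence.

\begin{corollary}
A full dimensional polyhedron containing no lines has a proper strong $K$-lift if and only if its slack matrix, indexed by the vertices and extreme recession directions and by the facets, has a $K$-factorization of degree zero.
\end{corollary}

\begin{remark}
When $C$ contains lines, the strong type requires $\cone R$ to contain the whole lineality space. In \cite[Definition 3.17]{WZ} a basis of this space is lifted, but its negative is not, and this does not suffice. The strip $[-1,1]\times\RR$ satisfies that definition for $K=\RR^3_+$: send the points $(\pm1,0)$ and the direction $(0,1)$ to the three unit vectors. Yet the strip has no $\RR^3_+$-lift. A two-dimensional slice would map bijectively onto it and so contain a line, while an image of the whole orthant is a translated cone.
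\end{remark}

The degree bound cannot be lowered, even for simplices. By a $K$-factorization of the identity matrix $I_3$ of degree at most $d$ we mean vectors $a_1,a_2,a_3\in K$ and $B_1,B_2,B_3\in K^*[d]$ with $\ip{a_j}{B_i}=\delta_{ij}$. The $a_j$ are then linearly independent.

\begin{theorem}\label{sharp}
For all $m>n\ge2$ there is a regular cone $K\subset\RR^m$ such that the $n$-simplex has a strong $K$-lift, while its slack matrix has no $K$-factorization of degree less than $m-n-1$.
\end{theorem}

\begin{proof}
Let $Q_0\subset\RR^n$ be the simplex. Given a full dimensional compact convex set $Q_j\subset\RR^{n+j}$ with support function $\sigma$, define
\[
g(x)=\int_{\|u\|=1}\max\{0,\ip{x}{u}-\sigma(u)\}^2\,du,\qquad
Q_{j+1}=\{(x,s)\mid g(x)+s^2-s\le0\}.
\]
The function $g$ is convex, continuously differentiable and nonnegative, with zero set $Q_j$. So $Q_{j+1}$ is compact, convex and full dimensional, and its slice $s=0$ is $Q_j$. Put $K_j=\widehat Q_j\subset\RR^{n+1+j}$. The simplex is an affine slice of each $K_j$, so it has a strong $K_j$-lift.

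Near a point outside $Q_j$, an open set of directions $u$ contributes a strictly convex quadratic function to $g$. Hence $g$ is strictly convex there. Along a segment in $\partial Q_{j+1}$, both convex functions $g(x)$ and $s^2-s$ must be affine. Therefore the segment lies in $Q_j\times\{0\}$ or in $Q_j\times\{1\}$. At these points $\nabla g=0$, so the only supporting hyperplane is $s=0$ or $s=1$, respectively. It follows that a non-zero element of $K_{j+1}^*$ that vanishes on two independent vectors of $K_{j+1}$ exposes one of two facets. These facets are copies of $K_j$, and they meet only at the origin.

Take a $K_{j+1}$-factorization of $I_3$ of degree at most $d$. The leading coefficient $b_i$ of $B_i$ is a non-zero element of $K_{j+1}^*$ that vanishes on $a_k$ for $k\ne i$. So each $b_i$ exposes one of the two facets. Any two of the $b_i$ vanish at a common $a_k$, so all three expose the same facet $E$, and $a_1,a_2,a_3\in E$. Now $\ip{a_i}{b_i}=0$ and $\ip{a_i}{B_i}=1$, so $\deg B_i\ge1$. Deleting the leading terms and restricting to $\spn E$ gives a $K_j$-factorization of $I_3$ of degree at most $d-1$.

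By induction, $I_3$ has no $K_j$-factorization of degree less than $j$. The slack matrix of the simplex is $I_{n+1}$, so $K=K_{m-n-1}$ has the required property.
\end{proof}

\subsection{$C$ is not necessarily closed}

A real affine function is nonnegative on $C$ exactly when it is nonnegative on $\cl C$. To distinguish $C$ from its closure, we let the slack operator itself take values in $\Lambda$.

\begin{theorem}\label{nonclosed}
Let $C$ be a convex set and $K$ a convex cone, neither assumed closed. Then $Y=\I(C)$ satisfies \eqref{describe}. For any $Y\subset\I(C)$ satisfying \eqref{describe}, the set $C$ has a $K$-lift if and only if its slack operator on $(C,\emptyset,Y)$ has a lexicographic $K$-factorization. The same holds for strong $K$-lifts and the slack operator on $(C,0^+C,Y)$.
\end{theorem}

\begin{proof}
If $x\notin C$, apply Lemma \ref{extend}(3) to $Q=C$, $L=\{x\}$ and the constant $-1$. This gives $\ell\in\I(C)$ with $\ell(x)=-1$, which proves the first assertion.

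A factorization gives a lift of the stated type by Lemma \ref{build}. Conversely, given a lift $(L,\pi)$, choose $A_1$, $A_2$ and $F$ as in the proof of Theorem \ref{main}. For $\ell\in Y$, the map $\ell\circ\pi:L\to\Lambda$ is nonnegative on $K\cap L$. By Lemma \ref{extend}(3) it extends to some $B_\ell\in\I(K)$. Then $\vec B_\ell=\vec\ell\circ\vec\pi$ on $0^+L$, and all conditions of Definition \ref{lexfac} hold.
\end{proof}

\begin{example}
The open half-line $C=(0,\infty)$ is described by the single inequality $\ell(x)=tx-1\ge0$. A lexicographic $\psd2$-factorization is
\[
A_1(x)=\begin{pmatrix}x&1\\1&1/x\end{pmatrix},\qquad B_\ell(w)=tw_{11}-w_{12}.
\]
Here $B_\ell\in\I(\psd2)$ because $w_{11}=0$ forces $w_{12}=0$. The real tight functions of $C$ factor through $\RR_+$, although $C$ has no polyhedral lift.
\end{example}

\section{Cone lifts and factorizations of degree zero}\label{real}

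From now on $K$ is a regular cone and $C$ is a closed convex set containing no lines. Consider the following conditions.
\begin{itemize}
\item[(a)] $C$ has a proper strong $K$-lift.
\item[(b)] The slack operator of strong type has a $K$-factorization of degree zero.
\item[(c)] $C$ has a strong $K$-lift.
\item[(d)] $C$ has a $K$-lift.
\item[(e)] $C$ has a dense $K$-lift.
\end{itemize}
Each condition implies the next. The first two implications are the content of \cite[Theorems 3.13 and 3.15]{WZ}.

A factorization extends to nonnegative combinations, by choosing one representation of each. So (b) does not depend on the choice of $X$, $R$ and $Y$. It says that $\ell(g)=\ip{A(g)}{B_\ell}$ for all $g\in\widehat C$ and all tight $\ell$, with $A(g)\in K$ and $B_\ell\in K^*$.

We regard a closed pointed cone $E$ as a regular cone in its span, and take its dual there. Write $E\preceq K$ if there are maps
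\[
\alpha:E\to K,\quad\beta:E^*\to K^*\qquad\text{with}\qquad\ip{x}{y}=\ip{\alpha(x)}{\beta(y)}.
\]
This is condition (b) for $C=E$. Clearly $E\preceq K$ if and only if $E^*\preceq K^*$. Composing with $\alpha$ and $\beta$ turns an $E$-factorization of degree zero into a $K$-factorization of degree zero. Finally, $\widehat C\preceq K$ implies (b). The converse holds if $C$ is compact and not a point, because the constant $1$ is then a sum of two tight functions.

\subsection{$K$ factorizes its faces}

\begin{theorem}\label{cones}
Let $K$ be a regular cone, and let $C$ range over all closed convex sets containing no lines, in all dimensions.
\begin{enumerate}
\item {\rm(c)} implies {\rm(b)} for all $C$ if and only if $E\preceq K$ for every face $E$ of $K$.
\item {\rm(c)} implies {\rm(a)} for all $C$ if and only if every face of $K$ has a proper strong $K$-lift.
\item {\rm(e)} implies {\rm(b)} for all $C$ if and only if $E\preceq K$ for every face $E$ of $K$ and $H\preceq K^*$ for every face $H$ of $K^*$.
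\end{enumerate}
\end{theorem}

\begin{proof}
A face $E=K\cap\spn E$ satisfies (c), so the conditions on the faces of $K$ are necessary. Let $H$ be a face of $K^*$ and $\rho$ the orthogonal projection onto $\spn H$. The dual of $\rho(K)$ in this space is $K^*\cap\spn H=H$. Hence $H^*=\cl\rho(K)$ satisfies (e). If it satisfies (b), then $H\preceq K^*$. This proves necessity in all three parts.

For sufficiency, let $(L,\pi)$ be a lift of $C$ of any type, and let $E$ be the smallest face of $K$ containing $K\cap L$. Then $L$ meets $\ri E$, and $K\cap0^+L\subseteq E$. So $(L\cap\spn E,\pi)$ is a proper $E$-lift of the same type. By Theorem \ref{main}(1), the slack operator of that type has a bounded $E$-factorization. Composing with $\alpha$ and $\beta$ proves (1).

Under the hypothesis of (2), apply Theorem \ref{main}(1) to the set $E$, with $R=E$ and $Y=E^*$. It provides $\alpha$ and $\beta$ with $\|\beta(y)\|\le c\|y\|$. The composed factorization is then bounded, and (a) follows.

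For (3), the same composition gives $A(x)\in K$ and $B_\ell\in K^*$ with $\ell(x)=\ip{A(x)}{B_\ell}$ for $x\in\inte C$ and $\ell\in Y$. Let $H$ be the smallest face of $K^*$ containing all $B_\ell$, and let $\rho$ be as above. Some finite nonnegative combination $b=\sum\mu_iB_{\ell_i}$ lies in $\ri H$. So there is a constant $c$ with $\|u\|\le c\ip{u}{b}$ for all $u\in H^*$. Write $g\in\widehat C$ as a limit of vectors $g_j=\lambda_j(1,x_j)$ with $\lambda_j>0$ and $x_j\in\inte C$. The vectors $u_j=\lambda_j\rho(A(x_j))\in H^*$ satisfy
\[
\ip{u_j}{B_\ell}=\ell(g_j)\quad\forall\ell\in Y,\qquad\|u_j\|\le c\sum_i\mu_i\ell_i(g_j).
\]
Thus they are bounded. A limit point $A'(g)\in H^*$ satisfies $\ip{A'(g)}{B_\ell}=\ell(g)$ for all $\ell\in Y$. So (b) holds with $H^*$ in place of $K$. Since $H^*\preceq K$, it holds for $K$.
\end{proof}

\begin{corollary}\label{standard}
Let $K$ be a finite product of regular cones, each of which is polyhedral, homogeneous, a $p$-norm cone, or of dimension at most three. Then {\rm(a)--(e)} are equivalent for every closed convex set containing no lines.
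\end{corollary}

\begin{proof}
A closed pointed cone that is a linear image of $K$ satisfies (a), with $L=\RR^m$. By Theorem \ref{cones}, it suffices to show that every face of $K$ is a linear image of $K$, and likewise for $K^*$. Faces of a product are products of faces, and each of the four classes is closed under duality. So it is enough to consider the faces of one factor.

In a polyhedral cone \cite{BLP} or a homogeneous cone \cite{GIL}, every face is the image of the cone under a linear projection. The non-zero proper faces of a $p$-norm cone with $1<p<\infty$ are rays, and a non-zero element of the dual cone maps the cone onto a ray. In dimension at most three, the only other proper faces are copies of $\RR^2_+$ in a three-dimensional cone. Projecting that cone along a line that meets it only at the origin gives a regular cone in the plane, which is a copy of $\RR^2_+$.
\end{proof}

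In particular, the least $N$ for which $C$ has an $\psd{N}$-lift equals the positive semidefinite rank of the slack operator of \cite{WZ}, although an individual lift need not be strong \cite[Example 3.9]{WZ}. For products of semidefinite cones, the related fact that taking closures does not increase the block size is \cite[Corollary 1.9]{Sch21}.

\subsection{$K$ has dimension four}

By Corollary \ref{standard}, the five conditions agree when $\dim K\le3$.

\begin{theorem}\label{four}
For each of the four implications in the chain from {\rm(a)} to {\rm(e)}, there is a semialgebraic regular cone in $\RR^4$ for which its converse fails.
\end{theorem}

The proof consists of Examples \ref{strip}--\ref{balls}. Let $\Omega\subset\RR^n$ be a full dimensional closed convex set. Let $f:\Omega\to\RR$ be lower semicontinuous and strictly convex, with $f(x)\ge\|x\|^2$. Put $p=(0,0,1)\in\RR\times\RR^n\times\RR$ and
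\[
M=M(\Omega,f)=\widehat{\epi f}=\cone\{(1,x,s)\mid x\in\Omega,\ s\ge f(x)\}\cup\RR_+p.
\]
This is a regular cone. Setting the first coordinate to $1$ and forgetting the last gives a proper $M$-lift of $\Omega$. Moreover,
\begin{equation}\label{dualface}
M^*\cap p^\perp=\widehat\Omega^*\times\{0\}.
\end{equation}

\begin{lemma}\label{faces}
Every face $G$ of $M$ of dimension at least two contains $p$. There is a face $E$ of $\Omega$ such that a point $(1,x,s)\in M$ lies in $G$ if and only if $x\in E$.
\end{lemma}

\begin{proof}
The face $G$ contains two distinct points with first coordinate $1$. Their midpoint lies strictly above the graph of $f$, so it is the sum of a point of $M$ and a positive multiple of $p$. Hence $p\in G$, and membership of a point $(1,x,s)\in M$ in $G$ depends only on $x$. This defines a convex set $E$. Suppose $x\in E$ lies strictly between $x',x''\in\Omega$. The corresponding combination of $(1,x',f(x'))$ and $(1,x'',f(x''))$ lies in $G$, so $x',x''\in E$.
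\end{proof}

\begin{example}[(d) does not imply (c), and (c) does not imply (b)]\label{strip}
Let $\Omega=[0,1]\times\RR_+$ and $f(x)=\|x\|^2$. We claim that $I_3$ has no $M$-factorization of any degree. Given one, the face $G_i=\{w\in M\mid\ip{w}{B_i}=0\}$ contains $a_j$ exactly when $j\ne i$. By Lemma \ref{faces} it contains $p$ and corresponds to a face $E_i$ of $\Omega$. So $a_i\notin\RR_+p$, and $a_i$ is a positive multiple of some $(1,x_i,s_i)$. We have $x_j\in E_i$ exactly when $j\ne i$. Hence the $E_i$ are three distinct edges that meet pairwise. But the two unbounded edges of $\Omega$ are disjoint. This proves the claim.

The slack matrix of $\Omega$, on its two vertices and its recession direction, is $I_3$. So $\Omega$ has a proper $M$-lift but no strong $M$-lift. The cone $M$ is spectrahedral, hence nice \cite{LRS}. Thus niceness does not make the recession condition redundant.

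By \eqref{dualface}, $M^*$ has a face isomorphic to $\RR^3_+$, so a triangle has a strong $M^*$-lift. Its slack matrix $I_3$ has no $M^*$-factorization of degree zero, since the transpose would be an $M$-factorization. Furthermore, the polar triangle has no $M$-lift, by Theorem \ref{main}(2). So the passage from a $K$-lift of a convex body to a $K^*$-lift of its polar in \cite[Proposition 2.8(2)]{GPT} needs an assumption such as properness.
\end{example}

\begin{example}[(b) does not imply (a)]
Let
\[
\Omega=\{(a,b)\mid|a|\le1,\ a^4\le b\le2\},\qquad f(a,b)=\frac{a^2}{b}+a^2+b^2,\qquad f(0,0)=0.
\]
The function $f$ is finite on $\Omega$ but unbounded on $\partial\Omega$. Forgetting the last coordinate maps $M$ onto $\widehat\Omega$. Hence $\widehat\Omega\preceq M$ and $\widehat\Omega^*\preceq M^*$. Let $C$ be a compact base of $\widehat\Omega^*$, and identify $\widehat C$ with $\widehat\Omega^*$. Then $C$ satisfies (b) for $K=M^*$, and its tight functions form the set $\partial\widehat\Omega$.

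Suppose $C$ satisfies (a). Theorem \ref{main}(1) gives maps $\alpha:\partial\widehat\Omega\to M$ and $\beta:\widehat\Omega^*\to M^*$ with $\ip{g}{y}=\ip{\alpha(g)}{\beta(y)}$ and $\|\alpha(g)\|\le c\|g\|$. Apply Lemma \ref{build} to the set $\widehat\Omega$ and the cone $M$, with $X=\{0\}$, $A_1(0)=0$, $A_2=\alpha$ and $B=\beta$. We get a linear subspace $L\subset\RR^4$ and a linear map $\pi:L\to\RR^3$ with
\[
\pi(M\cap L)=\widehat\Omega,\qquad\pi(\alpha(g))=g,\qquad\ip{\pi(w)}{y}=\ip{w}{\beta(y)}\quad\forall w\in L.
\]

Assume first that $p\in L$. Let $y_\pm$ expose the cones over the disjoint edges $a=\pm1$ of $\Omega$. The faces $M\cap\beta(y_\pm)^\perp$ have dimension at least two, so they contain $p$. Then $\pi(p)$ lies in both edge cones, so $\pi(p)=0$. Therefore $L=\RR^4$ and $\pi(g,s)=\gamma(g)$ for a linear automorphism $\gamma$ of $\widehat\Omega$. For $x\in\partial\Omega$ we get $\alpha(\gamma(1,x))=(1,x,s)$ with $s\ge f(x)$. This contradicts the bound on $\alpha$.

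Now assume $p\notin L$. Then $L$ is the graph of a linear form $\ell$ on $\RR^3$, and $\pi$ is bijective. So $\Omega'=\{x\in\Omega\mid f(x)\le\ell(x)\}$ is projectively equivalent to $\Omega$. Since $f$ is unbounded, the closed set $\Omega'$ differs from $\Omega$, and $\partial\Omega'$ contains an arc inside $\inte\Omega$. On this arc $f=\ell$. So the arc lies on the cubic $a^2+b(a^2+b^2-\ell(a,b))=0$, and by strict convexity it meets each line at most twice. But $\partial\Omega$ lies on three lines and the irreducible quartic $b=a^4$. Hence a cubic and an irreducible quartic share infinitely many points, contrary to B\'ezout's theorem. Thus boundedness cannot be omitted from Theorem \ref{main}(1).
\end{example}

\begin{example}[(e) does not imply (d)]\label{balls}
Let $Q=\{x\in\RR^3\mid\|x\|^2\le x_i,\ i=1,2,3\}$ and $K=\widehat Q$. Forgetting the first coordinate maps $K$ onto $\{0\}\cup\inte\RR^3_+$, so $\RR^3_+$ has a dense $K$-lift. As $Q$ is an intersection of three balls, the proper faces of $K$ have dimension at most one. So $I_3$ has no $K$-factorization of any degree. The slack operator of $\RR^3_+$ of ordinary type, with $X=\RR^3_+$, contains $I_3$. Hence $\RR^3_+$ has no $K$-lift.
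\end{example}

\subsection{$K$ is enlarged by copies of itself and a semidefinite cone}\label{secstable}

The sets in Example \ref{strip} are polyhedra, so their slack matrices factor through a slightly larger cone. We now show that in general no such repair is possible. The following lemma covers small pieces of a convex graph by spectrahedral shadows inside the epigraph, even along the locus where the function is not twice differentiable.

\begin{lemma}\label{local}
Let $O\subset\RR^n$ be open and convex. Let $\varphi:O\to\RR$ be semialgebraic, continuously differentiable, and strongly convex near each point. Let $z:V\to O$ be a semialgebraic map on an open ball $V\subset\RR^k$. Then there are an open ball $V'\subset V$ and a spectrahedral shadow $\Gamma\subset\epi\varphi$ with $(z(u),\varphi(z(u)))\in\Gamma$ for all $u\in V'$.
\end{lemma}

\begin{proof}
We start with an observation on an analytic semialgebraic function $\psi$ on a ball. Call $u_0$ \emph{regular} for $\psi$ if some polynomial $G(u,s)$ vanishes on the graph of $\psi$ and has $\partial_sG(u_0,\psi(u_0))>0$. Taking a non-zero $G$ of least degree in $s$ shows that the regular points form a dense open set. Near $(u_0,\psi(u_0))$, the polynomial $G$ is the product of $s-\psi(u)$ and a positive analytic function. Suppose also that the Hessian of $\psi$ at $u_0$ is positive definite. Then Theorem \ref{hn} applies to the intersection of $\{G\ge0\}$ with a small closed ball around $(u_0,\psi(u_0))$. Adding the upward ray and intersecting with a cylinder, we see that
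\begin{equation}\label{patch}
\{(u,s)\mid\|u-u_0\|\le\varepsilon,\ \psi(u)\le s\}
\end{equation}
is a spectrahedral shadow for all small $\varepsilon>0$.

Shrink $V$ so that $z$ and $\varphi\circ z$ are analytic and $z$ has constant rank. If the rank is zero, take $\Gamma$ to be a point. Otherwise, by the constant rank theorem, $z$ is locally the composition of a retraction onto a ball in an affine subspace with the restriction of $z$ to that ball, and this restriction is an immersion. So we may assume that $z$ is an immersion.

Fix $u_1\in V$. After subtracting an affine function from $\varphi$, we may assume that $\varphi$ and $\nabla\varphi$ vanish at $z(u_1)$. Strong convexity gives $\varphi(z(u))\ge\kappa\|u-u_1\|^2$ near $u_1$, for some $\kappa>0$. So the Hessian of $\varphi\circ z$ at $u_1$ is positive definite. Choose $\mu,c>0$ such that the $2n+1$ functions
\[
\varphi(z(u))-\mu\|u\|^2,\qquad\pm z_i(u)+c\|u\|^2\quad(1\le i\le n)
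\]
have positive definite Hessians near $u_1$. Let $O_1\subset O$ be an open ball around $z(u_1)$ on which $\|\nabla\varphi\|_1\le\mu/c$. Choose $u_0$ near $u_1$, with $z(u_0)\in O_1$, that is regular for all these functions. Adding an affine function affects neither Hessians nor regularity, so we may translate coordinates and assume $u_0=0$.

Let $\Gamma$ be the set of pairs $(x,s)$ for which there exist $u$ and $\tau$ with
\begin{gather*}
\|u\|^2\le\tau\le\varepsilon^2,\qquad\varphi(z(u))-\mu\|u\|^2\le s-\mu\tau,\\
\pm z_i(u)+c\|u\|^2\le\pm x_i+c\tau\quad(1\le i\le n).
\end{gather*}
For small $\varepsilon$ this is a spectrahedral shadow, by \eqref{patch}. Taking $\tau=\|u\|^2$ shows that it contains $(z(u),\varphi(z(u)))$ whenever $\|u\|<\varepsilon$. For any point of $\Gamma$, put $\delta=\tau-\|u\|^2\in[0,\varepsilon^2]$. Then
\[
\|x-z(u)\|_\infty\le c\delta,\qquad s\ge\varphi(z(u))+\mu\delta.
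\]
For small $\varepsilon$, both $x$ and $z(u)$ lie in $O_1$. Hence $\varphi(x)\le\varphi(z(u))+\mu\delta\le s$, and $\Gamma\subset\epi\varphi$.
\end{proof}

\begin{theorem}\label{stable}
There are a semialgebraic regular cone $M\subset\RR^{30}$, a closed convex semialgebraic set $C$ containing no lines, and a compact convex semialgebraic set $C'$, such that for every $N$:
\begin{enumerate}
\item $C$ has a proper $M$-lift, but no strong $(M^N\times\psd{N})$-lift. In particular, its slack operator of strong type has no $(M^N\times\psd{N})$-factorization.
\item $C'$ has a strong $M^*$-lift, but its slack operator of strong type has no $((M^*)^N\times\psd{N})$-factorization of degree zero.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\xi\in\RR^3$, let $v(\xi)\in\RR^{28}$ be the vector of monomials of degree six, and let $T=\cone v(\RR^3)$. This is a regular semialgebraic cone, and $T^*$ is the cone of nonnegative ternary sextics. By Theorem \ref{sextics}, $T$ is not a spectrahedral shadow. After a linear change of coordinates, $T\subset\RR^{28}_+$. On $O=\inte\RR^{28}_+$ define
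\[
\varphi(x)=\dist(x,T)^2+\sum_{i=1}^{28}\frac1{x_i},\qquad C=\{x\in O\mid\varphi(x)\le1\}.
\]
The function $\varphi$ satisfies the hypotheses of Lemma \ref{local}. The set $C$ is convex. It is closed and has no lines, because $x_i\ge1$ on it. It is full dimensional, because $\varphi<1$ at large multiples of an interior point of $T$. Adding an element of $T$ does not increase $\varphi$, and $C$ stays within distance $1$ of $T$. Hence $0^+C=T$. Put $M=M(C,\|\cdot\|^2)$, so that $C$ has a proper $M$-lift.

Suppose $(L,\pi)$ is a strong lift of $C$ over $K=M^N\times\psd{N}$. Then $T=\vec\pi(K\cap0^+L)$. Choose a semialgebraic map
\[
u\mapsto(w_1(u),\dots,w_N(u),Z(u))\in K\cap0^+L,\qquad u\in\RR^2,
\]
whose image under $\vec\pi$ is $v(u,1)$. We treat $i=1,\dots,N$ in turn, shrinking an open ball $V\subset\RR^2$ each time, and find a convex cone $M_i\subset M$ that is a spectrahedral shadow and contains $w_i(V)$.

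We may assume that the first coordinate of $w_i$ is either identically zero or positive on $V$. In the first case take $M_i=\RR_+p$. In the second, $w_i(u)$ is a positive multiple of a vector $(1,z(u),s(u))$ with $z(u)\in C$ and $s(u)\ge\|z(u)\|^2$. Apply Lemma \ref{local} to $z$, replace $V$ by $V'$, and put
\[
C_i=\{x\mid(x,s)\in\Gamma\text{ for some }s\le1\},\qquad
M_i=\cone\{(1,x,s)\mid x\in C_i,\ s\ge\|x\|^2\}.
\]
Then $z(V)\subset C_i\subset C$, so $M_i$ is as required.

It follows that
\[
T'=\vec\pi\big((M_1\times\dots\times M_N\times\psd{N})\cap0^+L\big)
\]
is a convex subcone of $T$ and a spectrahedral shadow. It contains $v(\xi)$ for all $\xi$ in a non-empty open subset of the unit sphere. Finitely many rotations of this subset cover the sphere. Each rotation $g$ induces a linear automorphism of $T$ that sends $v(\xi)$ to $v(g\xi)$. So $T$ is a sum of finitely many linear images of $T'$, and is therefore a spectrahedral shadow. This contradiction proves (1).

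Let $C'$ be a compact base of the regular cone $\widehat C^*$. By \eqref{dualface}, $C'$ is an affine slice of $M^*$, so it has a strong $M^*$-lift. A factorization as in (2) would give $\widehat C^*\preceq K^*$, and hence $\widehat C\preceq K$. Then $C$ would satisfy (b), and so (c), contrary to (1).
\end{proof}

\end{document}
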